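\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mean}{\mathbb{E}}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newcommand{\EPR}{\mathrm{EPR}}
\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\clocc}{C_{\mathrm{LOCC}}}
\newcommand{\csep}{C_{\mathrm{SEP}}}
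\newcommand{\cnet}{C_{\mathrm{net}}}
\newcommand{\roof}{\widehat{E}_R}
\newcommand{\functionals}[1]{\mathcal{F}^{\mathrm{pure}}_{#1}}

\title{GHZ costs of multipartite states and the\\ relative entropy of entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of GHZ states per copy needed to prepare a finite dimensional multipartite state with vanishing error. For every pure state of any number of parties, we show that this cost equals the regularized relative entropy distance to the fully separable states in two settings: under separable operations, and under local operations and classical communication (LOCC) when the protocol may return EPR pairs, whose number is subtracted from the number of GHZ states used. For mixed states both costs equal the regularized convex roof of the relative entropy of entanglement. Without returned pairs the formula fails for LOCC: we give pure states of three qubits whose cost is larger, by a small but strictly positive amount. It follows that separable operations and LOCC have different asymptotic rates between pure states, that the GHZ cost under LOCC is not fully additive, and that erasing entanglement by random local unitaries without a catalyst can cost more than the regularized relative entropy of entanglement.
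\end{abstract}

\section{Introduction}

For two parties, the amount of entanglement needed to prepare a state is well understood. A pure state costs its entropy of entanglement in EPR pairs \cite{bennett1996concentrating}, and a mixed state costs the regularized convex roof of that entropy \cite{hayden2001asymptotic}. For more parties the natural unit is the Greenberger--Horne--Zeilinger (GHZ) state \cite{bennett2000exact}, since every state can be prepared from sufficiently many copies of it by local operations and classical communication (LOCC). The preparation is in general irreversible \cite{linden2005reversibility}, and recent preprints show that no finite list of units removes this irreversibility \cite{mregs1,mregs2}. The cost is therefore a quantity that has to be studied separately from distillation. General bounds on multipartite rates are available \cite{streltsov2020rates}, and the GHZ distillation rate is now known for networks of bipartite pure states \cite{ishihara2026fundamental}, but we know of no entropic formula for the GHZ cost of a general pure state.

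Vrana \cite{vrana2022asymptotic} proved that the GHZ cost of a pure state is the largest value assigned to it by a normalized, fully additive, asymptotically continuous entanglement measure. He also showed that all these measures obey a chain rule. This reduces the problem to the question of how large such a measure can be. A natural candidate for the answer is the regularization $E_R^\infty$ of the relative entropy of entanglement $E_R$ with respect to the fully separable states \cite{vedral1998entanglement,plenio2001bounds}, which is a lower bound on the cost.

We show that this candidate is correct in two settings and wrong in a third. Let $\clocc$ and $\csep$ denote the GHZ costs under LOCC and under separable operations. The \emph{net cost} $\cnet$ refers to LOCC protocols that may output EPR pairs along with the target. It counts the GHZ states consumed minus the EPR pairs returned (see Definition~\ref{def:costs}).

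\begin{theorem}\label{thm:main}
For every $k\ge2$ and every $k$-partite state $\omega$ on a finite dimensional Hilbert space,
\begin{equation}\label{eq:main}
\csep(\omega)=\cnet(\omega)=\lim_{n\to\infty}\frac1n\inf\sum_xp_xE_R(\psi_x),
\end{equation}
where the infimum is over the decompositions $\omega^{\otimes n}=\sum_xp_x\ketbra{\psi_x}{\psi_x}$. In particular, every pure state $\psi$ satisfies
\begin{equation}
\csep(\psi)=\cnet(\psi)=E_R^\infty(\psi).
\end{equation}
\end{theorem}

For $k=2$ the right hand side of \eqref{eq:main} is the formula of \cite{hayden2001asymptotic}. For larger $k$, every known value of $E_R^\infty$ on a pure state becomes an exact rate. For example, by \cite{zhu2010additivity} both costs of the $k$-party W state equal $(k-1)\log\frac{k}{k-1}$, which is $\log\frac94$ for $k=3$. In terms of entanglement measures, we obtain that on pure states $E_R^\infty$ is the pointwise maximum of those measures of \cite{vrana2022asymptotic} that take the value $1$ on the EPR pairs joining a fixed party to the others (Corollary~\ref{cor:limit}).

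One might expect the returned pairs to be an artifact of the proof. Our second result shows that they cannot be dispensed with.

\begin{theorem}\label{thm:gap}
Let $0<\epsilon<\frac1{15}$, let $u,w\in\mathbb{C}^2$ be unit vectors with $\braket{u}{w}=-\epsilon$, and let $\psi_\epsilon$ be the three-qubit state proportional to $u^{\otimes3}+w^{\otimes3}$. Then
\begin{enumerate}
\item\label{it:gap} $\clocc(\psi_\epsilon)>\csep(\psi_\epsilon)=E_R^\infty(\psi_\epsilon)$;
\item\label{it:nonadditive} with $\Phi=\EPR_{12}\otimes\EPR_{13}$ and all sufficiently large $m$,
\begin{equation*}
\clocc(\psi_\epsilon\otimes\Phi^{\otimes m})<\clocc(\psi_\epsilon)+\clocc(\Phi^{\otimes m});
\end{equation*}
\item\label{it:erasure} the rate of randomness needed to make copies of the two-qubit marginal $\rho_\epsilon$ of $\psi_\epsilon$ approximately separable by random local unitaries, without a catalyst, is strictly larger than $E_R^\infty(\rho_\epsilon)$.
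\end{enumerate}
\end{theorem}

The gap that we prove in \ref{it:gap} and \ref{it:erasure} is small, about $1.5\cdot10^{-5}$ per copy at $\epsilon=\frac1{20}$. Separable operations were known to outperform LOCC in transformations of a single copy of a multipartite pure state \cite{chitambar2012increasing,hebenstreit2016maximally}. Part \ref{it:gap} shows that an advantage survives in the rates with vanishing error. Part \ref{it:erasure} concerns the erasure cost of Groisman, Popescu and Winter \cite{groisman2005quantum}, who left open whether it is given by $E_R^\infty$ (see also \cite{horodecki2005local}). Equality was later proved in the presence of a separable catalyst \cite{berta2018disentanglement,anshu2018quantifying}. We find that the catalyst is necessary.

The quantity $E_R^\infty$ has other operational interpretations. It governs bipartite transformations under asymptotically non-entangling maps \cite{brandao2010reversible,hayashi2024generalized,lami2024solution}, a class much larger than the separable operations. Closest to our work is the recent preprint \cite{broadcast}, where the relative entropy of entanglement appears as a classical communication cost. There a state is prepared from GHZ states that are supplied free of charge at any finite rate, and the outgoing messages of one party are counted. Here communication is free and entanglement is counted. Our protocol for the net cost also draws on a large supply of GHZ states, and the two achievability arguments may well be related. No result of \cite{broadcast} is used below.

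The proof of Theorem~\ref{thm:main} has three parts. Section~\ref{sec:converse} gives the lower bound and reduces the upper bound to pure states. In Section~\ref{sec:sep} we construct a separable channel from any expansion of the target into product vectors. In Section~\ref{sec:net} we treat the net cost through the duality of \cite{vrana2022asymptotic}. The key observation there is that each additive measure is a concave function of the marginal on all parties but one, while the chain rule forces it to become convex once the von Neumann entropy is subtracted. Theorem~\ref{thm:gap} is proved in Section~\ref{sec:gap}, using the dual of a known polynomial invariant.

\section{Notations}\label{sec:notations}

Logarithms are binary and Hilbert spaces are finite dimensional. There are $k\ge2$ parties, and tensor products of $k$-partite states are grouped party by party. We use the same letter for a unit vector and the corresponding state. The von Neumann entropy is $H$ and the relative entropy is $D$. We put $\GHZ_N=N^{-1/2}\sum_{i=1}^N\ket{i\ldots i}$ and $\GHZ=\GHZ_2$. An EPR pair between parties $i$ and $j$ is denoted by $\EPR_{ij}$, and
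\begin{equation}
\Phi=\EPR_{12}\otimes\EPR_{13}\otimes\cdots\otimes\EPR_{1k}.
\end{equation}

A state is \emph{separable} if it is a mixture of pure states that are products over all of its parties. A channel is separable if it has Kraus operators of the form $K_1\otimes\cdots\otimes K_k$. Every LOCC channel is separable. We take LOCC protocols to have finitely many rounds and outcomes. Allowing limits of such protocols would not change any rate.

\begin{definition}\label{def:costs}
A \emph{preparation} of $\omega$ consists of natural numbers $a_n,b_n=O(n)$, channels $\Lambda_n$, and tensor products $\kappa_n$ of $b_n$ EPR pairs between arbitrary pairs of parties, such that
\begin{equation}
\lim_{n\to\infty}\norm[1]{\Lambda_n(\GHZ^{\otimes a_n})-\omega^{\otimes n}\otimes\kappa_n}=0.
\end{equation}
Its \emph{rate} is $\limsup_n(a_n-b_n)/n$. The infimum of the rates of preparations by LOCC channels is $\cnet(\omega)$. The infima of the rates of preparations with $b_n=0$, by LOCC and by separable channels, are $\clocc(\omega)$ and $\csep(\omega)$, respectively.
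\end{definition}

A function $E$ on pure states is \emph{asymptotically continuous} if there is a function $f$ with $\lim_{t\to0}f(t)=0$ such that $|E(\varphi)-E(\psi)|\le f(\norm{\varphi-\psi})(1+\log\dim\mathcal{H})$ for every $\mathcal{H}$ and all unit vectors $\varphi,\psi\in\mathcal{H}$. It is \emph{fully additive} if $E(\varphi\otimes\psi)=E(\varphi)+E(\psi)$ for all $\varphi,\psi$.

The relative entropy of entanglement is $E_R(\omega)=\inf_\sigma D(\omega\|\sigma)$, where $\sigma$ is separable and may be taken to have full rank. It is subadditive, lies between $0$ and $\log\dim\mathcal{H}$, and satisfies $E_R(\GHZ)\le1$. It is asymptotically continuous \cite[Lemma 7]{winter2016tight}. It does not increase on average under a measurement with product Kraus operators (the proof in \cite{vedral1998entanglement} applies to any number of parties). We write $\roof(\omega)=\inf\sum_xp_xE_R(\psi_x)$ for its convex roof, the infimum being over finite decompositions of $\omega$ into pure states. This function is also subadditive, so the regularizations
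\begin{equation}
E_R^\infty(\omega)=\lim_{n\to\infty}\frac1nE_R(\omega^{\otimes n}),\qquad \roof^\infty(\omega)=\lim_{n\to\infty}\frac1n\roof(\omega^{\otimes n})
\end{equation}
exist. They agree on pure states.

Let $\functionals{k}$ be the set of functions $E$ on $k$-partite pure states that are invariant under local isometries, fully additive, monotone on average under LOCC, asymptotically continuous, and satisfy $E(\GHZ)=1$. We need the following facts about it.

\begin{theorem}[{\cite[Theorems 1.1 and 4.2, Remarks 3.6 and 4.3]{vrana2022asymptotic}}]\label{thm:duality}
The set $\functionals{k}$ is compact in the topology of pointwise convergence, and for every pure state $\psi$
\begin{equation}\label{eq:duality}
\clocc(\psi)=\max_{E\in\functionals{k}}E(\psi).
\end{equation}
Every $E\in\functionals{k}$ satisfies $0\le E(\psi)\le\log\dim\mathcal{H}$ for $\psi\in\mathcal{H}$, and for unit vectors $\psi_1,\ldots,\psi_M\in\mathcal{H}$
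\begin{equation}\label{eq:chainrule}
E\Big(\frac1{\sqrt M}\sum_{i=1}^M\psi_i\otimes\ket{i\ldots i}\Big)=\log M+\frac1M\sum_{i=1}^ME(\psi_i).
\end{equation}
\end{theorem}

The rates in \cite{vrana2022asymptotic} allow $o(n)$ auxiliary GHZ states, which have no effect on the GHZ cost. Equation \eqref{eq:chainrule} is obtained by iterating the two-term chain rule proved there.

\section{The lower bound and reduction to pure states}\label{sec:converse}

To bound the net cost from below, we need to know that returned pairs contribute their full number to $E_R$. We use the measurement argument of Piani \cite{piani2009relative}.

\begin{lemma}\label{lem:pairs}
If $\psi$ is a pure state and $\kappa$ is a tensor product of $b$ EPR pairs, then $E_R(\psi\otimes\kappa)\ge E_R(\psi)+b-\binom k2$.
\end{lemma}
\begin{proof}
Grouping the pairs by their endpoints, it suffices to prove $E_R(\psi\otimes\Omega)\ge E_R(\psi)+\log K-1$ when $\Omega$ is a maximally entangled state of Schmidt rank $K$ between two parties. On the space $\mathcal{K}$ of $\Omega$ consider
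\begin{equation}
T=K\int\ketbra{v\otimes\bar v}{v\otimes\bar v}\,dv=\frac{I+K\ketbra{\Omega}{\Omega}}{K+1},
\end{equation}
where $v$ is a uniformly random unit vector. Then $0\le T\le I$ and $T\Omega=\Omega$.

Let $\sigma$ be a separable state on the space of $\psi\otimes\Omega$. By the first expression for $T$, the operator $\sigma'=\Tr_{\mathcal{K}}[(I\otimes T)\sigma]$ is a multiple of a separable state. By the second, its trace is at most $2/(K+1)$, since the expectation of $\ketbra{\Omega}{\Omega}$ in a separable state is at most $1/K$. We apply data processing to the channel that measures $\{T,I-T\}$, records the outcome and discards $\mathcal{K}$. This gives
\begin{equation}
D(\psi\otimes\Omega\|\sigma)\ge D(\psi\|\sigma')\ge E_R(\psi)+\log\frac{K+1}2.\qedhere
\end{equation}
\end{proof}

\begin{proposition}\label{prop:converse}
Every preparation of $\omega$ by separable channels has rate at least $\roof^\infty(\omega)$. In particular, this is a lower bound on $\csep(\omega)$ and on $\cnet(\omega)$.
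\end{proposition}
\begin{proof}
The product Kraus operators of $\Lambda_n$ decompose its output into an ensemble of pure states $(q_y,\varphi_y)$ with
\begin{equation}
\sum_yq_yE_R(\varphi_y)\le E_R(\GHZ^{\otimes a_n})\le a_n.
\end{equation}
The vector $\sum_y\sqrt{q_y}\varphi_y\otimes\ket y$ purifies the output. After adding indices with $q_y=0$ if necessary, Uhlmann's theorem gives a purification $\sum_y\sqrt{p_y}\psi_y\otimes\kappa_n\otimes\ket y$ of $\omega^{\otimes n}\otimes\kappa_n$ at distance $o(1)$ from it. Here $(p_y,\psi_y)$ is a decomposition of $\omega^{\otimes n}$.

By the triangle inequality, $\sum_y(\sqrt{p_y}-\sqrt{q_y})^2\to0$ and $\sum_yq_y\norm{\varphi_y-\psi_y\otimes\kappa_n}^2\to0$. The first limit implies $\norm[1]{p-q}\to0$. The logarithm of the output dimension is $O(n)$, so Markov's inequality and asymptotic continuity yield
\begin{equation}
\sum_yq_yE_R(\varphi_y)\ge\sum_yp_yE_R(\psi_y\otimes\kappa_n)-o(n)\ge\roof(\omega^{\otimes n})+b_n-o(n),
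\end{equation}
where the last step is Lemma~\ref{lem:pairs}. Hence $a_n-b_n\ge\roof(\omega^{\otimes n})-o(n)$.
\end{proof}

In the other direction, the usual typicality argument reduces everything to a single-copy bound for pure states.

\begin{lemma}\label{lem:reduction}
Let $C$ be $\csep$ or $\cnet$. If $C(\psi)\le E_R(\psi)$ for all pure states $\psi$, then $C(\omega)\le\roof^\infty(\omega)$ for all states $\omega$.
\end{lemma}
\begin{proof}
Fix $l\ge1$, a decomposition $(p_x,\psi_x)$ of $\omega^{\otimes l}$, and $\delta>0$. To prepare $n$ copies of $\omega$, put $s=\lceil n/l\rceil$. The parties first prepare $\lceil s(p_x+\delta)\rceil$ copies of each $\psi_x$ and set aside any returned pairs. They then draw common labels $x_1,\ldots,x_s$ independently from $p$. With probability tending to $1$ they have enough copies to assemble $\psi_{x_1}\otimes\cdots\otimes\psi_{x_s}$. Discarding the labels and the surplus leaves $\omega^{\otimes n}$ and the returned pairs, with vanishing error. The rate can be made at most $\frac1l\sum_x(p_x+\delta)(E_R(\psi_x)+\delta)$. Let $\delta\to0$, optimize the decomposition, and let $l\to\infty$.
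\end{proof}

\section{Separable operations}\label{sec:sep}

If a vector is a multiple of the mean of a random product vector, then it can be approximated by a sum of independent samples. This is Maurey's empirical method \cite{pisier1981remarques}. A sum of $N$ product vectors is the image of $\GHZ_N$ under a product operator. The point of the next proposition is that these operators can be assembled into a trace-preserving separable map with no loss of probability.

\begin{proposition}\label{prop:oneshot}
Let $\psi$ be a unit vector with $\psi=L\mean v$, where $L>0$ and $v$ is a random unit product vector taking finitely many values. For every $N\ge2$ there is a separable channel $\Lambda$ such that
\begin{equation}\label{eq:oneshot}
\Lambda(\GHZ_N)=\frac{(N-1)\ketbra\psi\psi+L^2\mean\ketbra vv}{N-1+L^2}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\zeta=(\zeta_1,\ldots,\zeta_k)$ be uniformly distributed over the tuples of cube roots of unity with product $1$. For $r\in\{-1,0,1\}^k$ we have
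\begin{equation}\label{eq:phases}
\mean\zeta_1^{r_1}\cdots\zeta_k^{r_k}=\begin{cases}1&\text{if }r_1=\cdots=r_k,\\0&\text{otherwise.}\end{cases}
\end{equation}
For $i=1,\ldots,N$ take a copy $v_i=v_{i1}\otimes\cdots\otimes v_{ik}$ of $v$, written with unit factors, and a copy $(\zeta_{i1},\ldots,\zeta_{ik})$ of $\zeta$, all independent. Define the random product operator
\begin{equation}
K=\bigotimes_{j=1}^k\sum_{i=1}^N\zeta_{ij}\ketbra{v_{ij}}{i}.
\end{equation}

Consider the entry of $K^*K$ in row $(i_1,\ldots,i_k)$ and column $(l_1,\ldots,l_k)$. By \eqref{eq:phases}, its mean vanishes unless, for every $s$, the difference $\delta_{l_j,s}-\delta_{i_j,s}$ is independent of $j$. This happens only if the two tuples are equal or both are constant. The diagonal entries are $1$, and for $i\neq l$ we have $\mean\braket{v_i}{v_l}=L^{-2}$. Therefore
\begin{equation}
\mean K^*K=I+L^{-2}X,\qquad\text{where }X=\sum_{i\ne l}\ketbra{i\ldots i}{l\ldots l}.
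\end{equation}
With $\mu=1+(N-1)L^{-2}$ we obtain
\begin{equation}\label{eq:complement}
I-\mu^{-1}\mean K^*K=\frac{(N-1)I-X}{\mu L^2}.
\end{equation}

We claim that this operator is a finite sum $\sum_t\ketbra{w_t}{w_t}$ with product vectors $w_t$. For $i<l$ put $P_{il}=\ketbra ii+\ketbra ll$ and
\begin{equation}
z_{il}=(\ket i-\zeta_1\ket l)\otimes(\ket i+\zeta_2\ket l)\otimes\cdots\otimes(\ket i+\zeta_k\ket l).
\end{equation}
By \eqref{eq:phases}, $\mean\ketbra{z_{il}}{z_{il}}=P_{il}^{\otimes k}-\ketbra{i\ldots i}{l\ldots l}-\ketbra{l\ldots l}{i\ldots i}$. Hence
\begin{equation}
(N-1)I-X=\sum_{i<l}\mean\ketbra{z_{il}}{z_{il}}+\Big((N-1)I-\sum_{i<l}P_{il}^{\otimes k}\Big).
\end{equation}
The last bracket is diagonal in the product basis. Its entries are nonnegative, because a given index belongs to only $N-1$ pairs. This proves the claim.

Fix a unit product vector $v_0$ in the output space. The map
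\begin{equation}
\Lambda(\tau)=\mu^{-1}\mean K\tau K^*+\sum_t\bra{w_t}\tau\ket{w_t}\ketbra{v_0}{v_0}
\end{equation}
is separable and preserves the trace. The operator \eqref{eq:complement} annihilates $\GHZ_N$, so the second term vanishes on this input. Finally, $K\,\GHZ_N=N^{-1/2}\sum_iv_i$, so the first term equals $\mu^{-1}\big(\mean\ketbra vv+(N-1)L^{-2}\ketbra\psi\psi\big)$. This is \eqref{eq:oneshot}.
\end{proof}

Since $\psi^{\otimes n}$ has such a representation with $L^n$ in place of $L$, it follows that
\begin{equation}\label{eq:nuclear}
\csep(\psi)\le\log L^2.
\end{equation}
By first projecting onto a typical subspace we obtain the relative entropy.

\begin{proposition}\label{prop:sep}
Every pure state satisfies $\csep(\psi)\le E_R(\psi)$.
\end{proposition}
\begin{proof}
Let $\sigma$ be separable and of full rank, let $r=D(\psi\|\sigma)=-\bra\psi\log\sigma\ket\psi$, and let $\delta>0$. Write $\sigma_n=\sigma^{\otimes n}$, and let $\Pi_n$ be its spectral projection for the eigenvalues at least $2^{-n(r+\delta)}$. In the state $\psi^{\otimes n}$ the observable $-\log\sigma_n$ is a sum of $n$ independent identically distributed variables with mean $r$. Thus $\norm{\Pi_n\psi^{\otimes n}}\to1$, and the normalization $\psi_n$ of $\Pi_n\psi^{\otimes n}$ satisfies $\norm{\psi_n-\psi^{\otimes n}}\to0$.

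Write $\sigma_n=\sum_tp_t\ketbra{v_t}{v_t}$ with unit product vectors $v_t$. Then $\psi_n=\sum_tc_tv_t$ with $c_t=p_t\bra{v_t}\sigma_n^{-1}\ket{\psi_n}$. Absorbing the phases of the $c_t$ into the $v_t$ gives a representation as in Proposition~\ref{prop:oneshot} with $L=\sum_t|c_t|$. By the Cauchy--Schwarz inequality,
\begin{equation}
L^2\le\sum_tp_t|\bra{v_t}\sigma_n^{-1}\ket{\psi_n}|^2=\bra{\psi_n}\sigma_n^{-1}\ket{\psi_n}\le2^{n(r+\delta)}.
\end{equation}
For $N=2^{\lceil n(r+2\delta)\rceil}$ the state \eqref{eq:oneshot} is at vanishing distance from $\psi_n$. Hence $\csep(\psi)\le r+2\delta$.
\end{proof}

\section{Additive measures and the net cost}\label{sec:net}

By \eqref{eq:duality}, an upper bound that holds for every element of $\functionals{k}$ proves the existence of an LOCC protocol. To find such a bound we single out the first party. For $E\in\functionals{k}$ and a state $\rho$ of the parties $2,\ldots,k$, let $E[\rho]$ be the value of $E$ on a purification of $\rho$ whose purifying system belongs to party $1$. The choice of purification does not matter. The function $\rho\mapsto E[\rho]$ is additive on tensor products and invariant under local unitaries. By Uhlmann's theorem and asymptotic continuity, for states $\rho_n,\rho_n'$ on the $n$th tensor power of a fixed space,
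\begin{equation}\label{eq:continuity}
\norm[1]{\rho_n-\rho_n'}\to0\implies E[\rho_n]-E[\rho_n']=o(n).
\end{equation}

We also use the quantum soft covering lemma \cite{ahlswede2002strong}, in the following form \cite{cheng2022error}. Let $\rho=\sum_xp_x\rho_x$ be a finite mixture, and put $\rho_{x_1\ldots x_n}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$. Let $r>H(\rho)-\sum_xp_xH(\rho_x)$ and $M=\lceil2^{nr}\rceil$. If the strings $X_1,\ldots,X_M$ are drawn independently from $p^{\otimes n}$, then
\begin{equation}\label{eq:covering}
\lim_{n\to\infty}\mean\Big\|\frac1M\sum_{i=1}^M\rho_{X_i}-\rho^{\otimes n}\Big\|_1=0.
\end{equation}

\begin{proposition}\label{prop:convexity}
For every $E\in\functionals{k}$, the function $\rho\mapsto E[\rho]$ is concave and the function $\rho\mapsto E[\rho]-H(\rho)$ is convex.
\end{proposition}
\begin{proof}
Let $\rho=\sum_xp_x\rho_x$ and let $\psi_x$ purify $\rho_x$. Then $\sum_x\sqrt{p_x}\psi_x\otimes\ket x$, with $x$ held by party $1$, purifies $\rho$. Measuring $x$ and using monotonicity on average gives concavity.

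Next, let $\tau_1,\ldots,\tau_M$ be states with purifications $\varphi_1,\ldots,\varphi_M$ in a common space. Starting from $M^{-1/2}\sum_i\varphi_i\otimes\ket{i\ldots i}$, let each of the parties $2,\ldots,k$ measure its copy of $i$ in the Fourier basis. This multiplies the terms by known phases, which party $1$ removes by acting on its own copy of $i$. The result is always a purification of $\frac1M\sum_i\tau_i$. By \eqref{eq:chainrule},
\begin{equation}\label{eq:mixing}
E\Big[\frac1M\sum_{i=1}^M\tau_i\Big]\le\log M+\frac1M\sum_{i=1}^ME[\tau_i].
\end{equation}

Apply this to the random states $\tau_i=\rho_{X_i}$ of \eqref{eq:covering} and take expectations. The left hand side is always $O(n)$, so by \eqref{eq:continuity} and \eqref{eq:covering} its expectation is $nE[\rho]+o(n)$. By full additivity the expectation of the right hand side is $\log M+n\sum_xp_xE[\rho_x]$. We divide by $n$, let $n\to\infty$, and take the infimum over the admissible $r$ to obtain
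\begin{equation}
E[\rho]\le H(\rho)-\sum_xp_xH(\rho_x)+\sum_xp_xE[\rho_x].\qedhere
\end{equation}
\end{proof}

Since a GHZ state can be turned into any EPR pair, $E(\EPR_{1j})\le1$. Therefore
\begin{equation}
\eta(E):=\sum_{j=2}^k\big(1-E(\EPR_{1j})\big)=k-1-E(\Phi)
\end{equation}
is a sum of nonnegative terms.

\begin{lemma}\label{lem:sandwich}
Let $\sigma,\tau$ be states of the parties $2,\ldots,k$ with local dimensions $d_2,\ldots,d_k$, let $\ell=\max_j\log d_j$, and suppose that $\sigma$ is separable. Every $E\in\functionals{k}$ satisfies
\begin{equation}
E[\sigma]\le H(\sigma)\qquad\text{and}\qquad E[\tau]\ge H(\tau)-\ell\,\eta(E).
\end{equation}
\end{lemma}
\begin{proof}
The convex function $G(\rho)=E[\rho]-H(\rho)$ vanishes on pure product states, so $G(\sigma)\le0$.

The maximally mixed state $\pi$ is an average of local unitary conjugates of $\tau$, so $G(\tau)\ge G(\pi)$. It is purified by maximally entangled states of rank $d_j$ between parties $1$ and $j$. The value of $E$ on such a state is $E(\EPR_{1j})\log d_j$. Indeed, its $n$th tensor power can be obtained by LOCC from $\lceil n\log d_j\rceil$ EPR pairs and can be turned into $\lfloor n\log d_j\rfloor$ of them. Thus
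\begin{equation}
G(\pi)=-\sum_{j=2}^k\big(1-E(\EPR_{1j})\big)\log d_j\ge-\ell\,\eta(E).\qedhere
\end{equation}
\end{proof}

When $\eta(E)=0$, the concave function $E[\,\cdot\,]$ lies above $H$ and touches it at every separable state $\sigma$. It must then lie below the tangent of $H$ at $\sigma$, which is $\rho\mapsto-\Tr\rho\log\sigma$. The next proposition is a quantitative version of this argument that covers all $E$.

\begin{proposition}\label{prop:tangent}
Let $\psi$ be a pure state and $\rho=\Tr_1\ketbra\psi\psi$, with $\ell>0$ as in Lemma~\ref{lem:sandwich}. Let $\sigma$ be a separable state of the parties $2,\ldots,k$ with $\rho\le\lambda\sigma$. For every integer $m>\lambda\ell$,
\begin{equation}\label{eq:tangent}
\clocc(\psi\otimes\Phi^{\otimes m})-(k-1)m\le-\Tr\rho\log\sigma+\frac{(\lambda-1)\ell\log e}{m-\ell}.
\end{equation}
\end{proposition}
\begin{proof}
Put $t=\ell/m$. Since $t<1/\lambda\le1$, there is a state $\tau$ with $\sigma=t\rho+(1-t)\tau$. Let $E\in\functionals{k}$. By concavity and Lemma~\ref{lem:sandwich},
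\begin{equation}\label{eq:secant}
\begin{split}
tE(\psi)&\le E[\sigma]-(1-t)E[\tau]\\
&\le H(\sigma)-(1-t)H(\tau)+\ell\,\eta(E)\\
&=-t\Tr\rho\log\sigma+(1-t)D(\tau\|\sigma)+\ell\,\eta(E).
\end{split}
\end{equation}
We have $\tau=\sigma+s(\sigma-\rho)$ with $s=\frac t{1-t}=\frac\ell{m-\ell}$. With the inverse taken on the support, $\rho\le\lambda\sigma$ implies $\rho^{1/2}\sigma^{-1}\rho^{1/2}\le\lambda I$, and hence $\Tr\rho^2\sigma^{-1}\le\lambda$. Bounding the relative entropy by the R\'enyi divergence of order $2$ gives
\begin{equation}
D(\tau\|\sigma)\le\log\Tr\tau^2\sigma^{-1}=\log\big(1+s^2(\Tr\rho^2\sigma^{-1}-1)\big)\le s^2(\lambda-1)\log e.
\end{equation}
Dividing \eqref{eq:secant} by $t$, we get
\begin{equation}
E(\psi)-m\,\eta(E)\le-\Tr\rho\log\sigma+s(\lambda-1)\log e.
\end{equation}
The left hand side equals $E(\psi\otimes\Phi^{\otimes m})-(k-1)m$. Maximizing over $E$ and using \eqref{eq:duality} proves the claim.
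\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\psi$ be pure, $\rho=\Tr_1\ketbra\psi\psi$, and assume without loss of generality that $\ell>0$. The left hand side of \eqref{eq:tangent} is at least $\cnet(\psi)$ by definition, and it is nonincreasing in $m$ because $\Phi$ can be made from $k-1$ GHZ states. Letting $m\to\infty$ and optimizing over $\sigma$ gives the first two inequalities in
\begin{equation}\label{eq:chain}
\cnet(\psi)\le\lim_{m\to\infty}\big[\clocc(\psi\otimes\Phi^{\otimes m})-(k-1)m\big]\le H(\rho)+E_R(\rho)\le E_R(\psi).
\end{equation}
The last one is due to Plenio and Vedral \cite{plenio2001bounds}. To see it, let $\sigma$ be a separable state of full rank of all $k$ parties. Then $\sigma\le I\otimes\Tr_1\sigma$, so operator monotonicity of the logarithm gives $D(\psi\|\sigma)\ge H(\rho)+D(\rho\|\Tr_1\sigma)$, and $\Tr_1\sigma$ is separable.

By \eqref{eq:chain} and Proposition~\ref{prop:sep}, Lemma~\ref{lem:reduction} applies to both costs. The matching lower bound is Proposition~\ref{prop:converse}.
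\end{proof}

\begin{corollary}\label{cor:limit}
For every $k$-partite pure state $\psi$,
\begin{equation}
E_R^\infty(\psi)=\lim_{m\to\infty}\big[\clocc(\psi\otimes\Phi^{\otimes m})-(k-1)m\big]=\max_{\substack{E\in\functionals{k}\\ \eta(E)=0}}E(\psi).
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{eq:duality}, the expression in brackets is $\max_E[E(\psi)-m\,\eta(E)]$. It is at least $E(\psi)$ whenever $\eta(E)=0$. It is also at least $\cnet(\psi)\ge0$, so maximizers $E_m$ satisfy $\eta(E_m)\to0$. A cluster point $E$ of these has $\eta(E)=0$, and $E(\psi)$ is at least the limit. This proves the second equality.

It follows that the limit is multiplied by $n$ when $\psi$ is replaced by $\psi^{\otimes n}$. By \eqref{eq:chain} it therefore lies between $\cnet(\psi)=E_R^\infty(\psi)$ and $\frac1nE_R(\psi^{\otimes n})$ for every $n$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:secant} can be read informally as a protocol. The parties prepare purifications of $\sigma$ at cost $H(\sigma)$. A measurement by party $1$ turns a small fraction $t$ of them into $\psi$. The rest are converted into EPR pairs at rate $H(\tau)$, as in entanglement combing \cite{yang2009entanglement}. The relative entropy arises as $t\to0$ in the same way as in the capacity per unit cost \cite{verdu1990channel}.

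For the three-qubit W state, let $\sigma$ be the average over $\theta$ of the two-qubit product states with vectors $(\sqrt{2/3}\ket0+e^{i\theta}\sqrt{1/3}\ket1)^{\otimes2}$. In the Dicke basis of the symmetric subspace, $\rho=\operatorname{diag}(\frac13,\frac23,0)$ and $\sigma=\operatorname{diag}(\frac49,\frac49,\frac19)$. Thus $\lambda=\frac32$, and returning $2m\ge4$ pairs per copy brings the net rate within $\frac{\log e}{2(m-1)}$ of the optimum $\log\frac94$.
\end{remark}

\section{LOCC without returned pairs}\label{sec:gap}

In this section $k=3$. We need a bound that holds for LOCC and fails for separable operations, so it has to use the fact that the parties act one at a time.

Let $\xi$ be a tripartite vector, not necessarily normalized. Label each edge of the cube $\{0,1\}^3$ that points in direction $j$ by a basis index of party $j$. Every vertex $v$ is then incident to one index of each party, and these select a coefficient $\xi(v)$ of $\xi$. Define
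\begin{equation}\label{eq:cube}
Z(\xi)=\sum_{\text{labellings}}\ \prod_{v\text{ even}}\xi(v)\prod_{v\text{ odd}}\overline{\xi(v)},
\end{equation}
where the parity of a vertex is that of its coordinate sum. This invariant underlies the second R\'enyi multi-entropy \cite{gadde2022new,penington2023fun}. It is multiplicative under tensor products and symmetric in the three parties.

Let $\rho=\Tr_1\ketbra\xi\xi$, and let $R(\rho)$ be the realigned matrix with entries $R(\rho)_{bb',cc'}=\bra{bc}\rho\ket{b'c'}$. Summing over the four indices in direction $1$ leaves a cycle of four factors, alternately $R(\rho)$ and its complex conjugate. Therefore $Z(\xi)=\Tr\big[(R(\rho)R(\rho)^*)^2\big]$, that is,
\begin{equation}\label{eq:nu}
\nu(\xi):=Z(\xi)^{1/4}=\norm[4]{R(\rho)}
\end{equation}
with the Schatten $4$-norm. By symmetry the same formula holds with either of the other two bipartite marginals. In particular, $\nu$ is convex in each bipartite marginal, a fact used by Gadde, Jain and Kulkarni \cite{gadde2024multipartite} to show that $1-\nu$ is an entanglement monotone. To control approximate transformations we pass to the dual quantity
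\begin{equation}
\nu^*(\varphi)=\max_{\xi\neq0}\frac{|\braket\xi\varphi|^2}{\nu(\xi)}.
\end{equation}
The maximum exists because $\nu$ is continuous, positive on nonzero vectors, and satisfies $\nu(c\xi)=|c|^2\nu(\xi)$.

\begin{lemma}\label{lem:dual}
If the operators $K_x$ act on one party and $\sum_xK_x^*K_x=I$, then $\sum_x\nu^*(K_x\varphi)\le\nu^*(\varphi)$ for every vector $\varphi$.
\end{lemma}
\begin{proof}
We may assume that party $1$ acts. Put $t_x=\nu^*(K_x\varphi)$. By rescaling maximizers we find vectors $\xi_x$ with $\braket{\xi_x}{K_x\varphi}=\nu(\xi_x)=t_x$. Let $\hat\xi=\sum_x\ket x\otimes\xi_x$, with $x$ held by party $1$. Its marginal on parties $2,3$ is the sum of those of the $\xi_x$. The triangle inequality in \eqref{eq:nu} gives $\nu(\hat\xi)\le\sum_xt_x$.

Let $T=\sum_x\bra x\otimes K_x^*$, which is a contraction acting on party $1$, and let $\xi=T\hat\xi$. Now evaluate $\nu$ using the marginal on parties $1,2$. Applying $T$ multiplies the realigned matrix on the left by $T\otimes\overline T$, so $\nu(\xi)\le\nu(\hat\xi)$. Since $\braket\xi\varphi=\sum_xt_x$, we conclude that
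\begin{equation}
\Big(\sum_xt_x\Big)^2\le\nu(\xi)\nu^*(\varphi)\le\Big(\sum_xt_x\Big)\nu^*(\varphi).\qedhere
\end{equation}
\end{proof}

\begin{proposition}\label{prop:cubebound}
For every tripartite pure state $\psi$ and every LOCC channel $\Lambda$,
\begin{equation}
\bra{\psi^{\otimes n}}\Lambda(\GHZ_N)\ket{\psi^{\otimes n}}\le N^{3/4}Z(\psi)^{n/4}.
\end{equation}
In particular, $\clocc(\psi)\ge-\frac13\log Z(\psi)$.
\end{proposition}
\begin{proof}
For $\xi\in(\mathbb{C}^N)^{\otimes3}$ the diagonal entry $R(\rho)_{ii,ii}$ is at least $|\xi_{iii}|^2$. A Schatten norm dominates the corresponding norm of the diagonal, so $\nu(\xi)^4\ge\sum_i|\xi_{iii}|^8$. By H\"older's inequality,
\begin{equation}
|\braket{\xi}{\GHZ_N}|^2\le\frac1N\Big(\sum_i|\xi_{iii}|\Big)^2\le N^{3/4}\Big(\sum_i|\xi_{iii}|^8\Big)^{1/4}\le N^{3/4}\nu(\xi).
\end{equation}
Hence $\nu^*(\GHZ_N)\le N^{3/4}$.

Refine the protocol so that every local outcome has a single Kraus operator, treating partial traces as measurements. Then $\Lambda(\GHZ_N)=\sum_y\ketbra{\varphi_y}{\varphi_y}$, where the $\varphi_y$ are the unnormalized vectors at the leaves of the protocol tree. Applying Lemma~\ref{lem:dual} at every vertex gives $\sum_y\nu^*(\varphi_y)\le N^{3/4}$. Therefore
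\begin{equation}
\sum_y|\braket{\psi^{\otimes n}}{\varphi_y}|^2\le\nu(\psi^{\otimes n})\sum_y\nu^*(\varphi_y)\le Z(\psi)^{n/4}N^{3/4}.\qedhere
\end{equation}
\end{proof}

Before evaluating this bound, we relate the GHZ cost to the erasure of entanglement. Following \cite{groisman2005quantum}, consider a state $\rho$ of parties $2,3$ and mixtures
\begin{equation}\label{eq:erasure}
\rho_n=\sum_{i=1}^{M_n}p_i(U_i\otimes V_i)\rho^{\otimes n}(U_i\otimes V_i)^*
\end{equation}
of local unitary conjugates of $\rho^{\otimes n}$, such that $\norm[1]{\rho_n-\sigma_n}\to0$ for some separable states $\sigma_n$. The \emph{erasure cost} $E_{\mathrm{er}}(\rho)$ is the infimum of $\limsup_n\frac1n\log M_n$ over such sequences.

\begin{proposition}\label{prop:erasure}
If $\psi$ is a tripartite pure state and $\rho=\Tr_1\ketbra\psi\psi$, then $E_{\mathrm{er}}(\rho)\ge\clocc(\psi)-H(\rho)$.
\end{proposition}
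\begin{proof}
Let $E\in\functionals{3}$. Concavity and local unitary invariance give $nE(\psi)\le E[\rho_n]$. By \eqref{eq:continuity}, Lemma~\ref{lem:sandwich} and the Fannes inequality,
\begin{equation}
E[\rho_n]\le E[\sigma_n]+o(n)\le H(\sigma_n)+o(n)\le H(\rho_n)+o(n).
\end{equation}
Moreover, $H(\rho_n)\le nH(\rho)+\log M_n$ by \eqref{eq:erasure}. Thus $E(\psi)\le H(\rho)+E_{\mathrm{er}}(\rho)$, and we maximize over $E$.
\end{proof}

The proof bounds the entropy increase $H(\rho_n)-nH(\rho)$. It therefore also applies if the randomness is measured by the Shannon entropy of $p$ or by the entropy exchange.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\ref{it:gap}: Let $\xi=u^{\otimes3}+w^{\otimes3}$, so that $\norm\xi^2=2(1-\epsilon^3)$. The vector $\psi_\epsilon$ is $L=2/\norm\xi$ times the average of two unit product vectors. By \eqref{eq:nuclear},
\begin{equation}\label{eq:sepvalue}
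\csep(\psi_\epsilon)\le1-\log(1-\epsilon^3).
\end{equation}

To compute $Z(\xi)$, expand \eqref{eq:cube} according to the set $S$ of vertices at which the term $w^{\otimes3}$ is chosen. An edge contributes $-\epsilon$ if it lies in the edge boundary $\partial S$, and $1$ otherwise. Thus $Z(\xi)=2P$, where $P$ is the sum of $(-\epsilon)^{|\partial S|}$ over the $128$ vertex sets taken up to complement. A set $S$ that spans $e(S)$ edges has $|\partial S|=3|S|-2e(S)$. Checking the sets with $|S|\le4$ gives the following list of small boundaries.
\begin{center}
\begin{tabular}{c|c|l}
$|\partial S|$ & number & sets, up to complement\\\hline
$0$ & $1$ & the empty set\\
$3$ & $8$ & single vertices\\
$4$ & $15$ & $12$ edges and $3$ faces\\
$5$ & $24$ & paths with two edges
\end{tabular}
\end{center}
The other $80$ sets have $|\partial S|\ge6$. For $0<\epsilon<\frac1{15}$ it follows that
\begin{equation}
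\begin{split}
P&\le1-8\epsilon^3+15\epsilon^4-24\epsilon^5+80\epsilon^6\\
&\le1-8\epsilon^3+15\epsilon^4<1-7\epsilon^3\le(1-\epsilon^3)^7.
\end{split}
\end{equation}
Since $Z(\psi_\epsilon)=Z(\xi)/\norm\xi^8=P/(8(1-\epsilon^3)^4)$, Proposition~\ref{prop:cubebound} and \eqref{eq:sepvalue} yield
\begin{equation}
\clocc(\psi_\epsilon)-\csep(\psi_\epsilon)\ge\frac13\log\frac{(1-\epsilon^3)^7}{P}>0.
\end{equation}
The equality $\csep(\psi_\epsilon)=E_R^\infty(\psi_\epsilon)$ is part of Theorem~\ref{thm:main}.

\ref{it:nonadditive}: By Corollary~\ref{cor:limit} and \ref{it:gap}, $\clocc(\psi_\epsilon\otimes\Phi^{\otimes m})<\clocc(\psi_\epsilon)+2m$ for all large $m$. By Proposition~\ref{prop:converse} and Lemma~\ref{lem:pairs}, $\clocc(\Phi^{\otimes m})\ge2m$.

\ref{it:erasure}: We combine Proposition~\ref{prop:erasure}, part \ref{it:gap}, and the last inequality of \eqref{eq:chain} applied to tensor powers:
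\begin{equation}
E_{\mathrm{er}}(\rho_\epsilon)\ge\clocc(\psi_\epsilon)-H(\rho_\epsilon)>E_R^\infty(\psi_\epsilon)-H(\rho_\epsilon)\ge E_R^\infty(\rho_\epsilon).\qedhere
\end{equation}
\end{proof}

\section{Concluding remarks}

We have given a regularized entropic formula for the GHZ cost of every multipartite state under separable operations, and for its net cost under LOCC. We have not found such a formula for $\clocc$ itself, and Theorem~\ref{thm:gap} shows that it cannot be the same one. We close with some questions that remain open.
\begin{itemize}
\item How large can the ratio $\clocc(\psi)/E_R^\infty(\psi)$ be? By \eqref{eq:chain}, every one-party entropy is at most $E_R^\infty(\psi)$, so compression and teleportation from one party bound the ratio by $k-1$. Our examples exceed $1$ only slightly.
\item Is $\clocc(\mathrm{W})=\log\frac94$ for the three-qubit W state? Proposition~\ref{prop:cubebound} does not exclude this, since $Z(\mathrm{W})=\frac19$ gives only the weaker lower bound $\frac23\log3$.
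\item Theorem~\ref{thm:gap} and \eqref{eq:duality} imply that some $E\in\functionals{3}$ exceeds $E_R^\infty$ on $\psi_\epsilon$. Such a measure is not monotone under asymptotic separable transformations, and by Corollary~\ref{cor:limit} it has $\eta(E)>0$. It would be useful to construct one explicitly.
\item Is the limit in Corollary~\ref{cor:limit} attained at a finite $m$? If not, one can ask for the exact trade-off between the net rate and the number of returned pairs.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{ahlswede2002strong} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inf. Theory} 48, 569 (2002).
\bibitem{anshu2018quantifying} A.~Anshu, M.-H.~Hsieh and R.~Jain. Quantifying resources in general resource theory with catalysts. \emph{Phys. Rev. Lett.} 121, 190504 (2018).
\bibitem{bennett1996concentrating} C.~H.~Bennett, H.~J.~Bernstein, S.~Popescu and B.~Schumacher. Concentrating partial entanglement by local operations. \emph{Phys. Rev. A} 53, 2046 (1996).
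\bibitem{bennett2000exact} C.~H.~Bennett, S.~Popescu, D.~Rohrlich, J.~A.~Smolin and A.~V.~Thapliyal. Exact and asymptotic measures of multipartite pure-state entanglement. \emph{Phys. Rev. A} 63, 012307 (2000).
\bibitem{berta2018disentanglement} M.~Berta and C.~Majenz. Disentanglement cost of quantum states. \emph{Phys. Rev. Lett.} 121, 190503 (2018).
\bibitem{brandao2010reversible} F.~G.~S.~L.~Brand\~ao and M.~B.~Plenio. A reversible theory of entanglement and its relation to the second law. \emph{Commun. Math. Phys.} 295, 829 (2010).
\bibitem{cheng2022error} H.-C.~Cheng and L.~Gao. Error exponent and strong converse for quantum soft covering. \emph{IEEE Trans. Inf. Theory} 70 (2024). arXiv:2202.10995.
\bibitem{chitambar2012increasing} E.~Chitambar, W.~Cui and H.-K.~Lo. Increasing entanglement monotones by separable operations. \emph{Phys. Rev. Lett.} 108, 240504 (2012).
\bibitem{gadde2024multipartite} A.~Gadde, S.~Jain and H.~Kulkarni. Multi-partite entanglement monotones. arXiv:2406.17447.
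\bibitem{gadde2022new} A.~Gadde, V.~Krishna and T.~Sharma. New multipartite entanglement measure and its holographic dual. \emph{Phys. Rev. D} 106, 126001 (2022).
\bibitem{groisman2005quantum} B.~Groisman, S.~Popescu and A.~Winter. Quantum, classical, and total amount of correlations in a quantum state. \emph{Phys. Rev. A} 72, 032317 (2005).
\bibitem{hayashi2024generalized} M.~Hayashi and H.~Yamasaki. Generalized quantum Stein's lemma and second law of quantum resource theories. arXiv:2408.02722.
\bibitem{hayden2001asymptotic} P.~M.~Hayden, M.~Horodecki and B.~M.~Terhal. The asymptotic entanglement cost of preparing a quantum state. \emph{J. Phys. A} 34, 6891 (2001).
\bibitem{hebenstreit2016maximally} M.~Hebenstreit, C.~Spee and B.~Kraus. Maximally entangled set of tripartite qutrit states and pure state separable transformations which are not possible via local operations and classical communication. \emph{Phys. Rev. A} 93, 012339 (2016).
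\bibitem{horodecki2005local} M.~Horodecki, P.~Horodecki, R.~Horodecki, J.~Oppenheim, A.~Sen(De), U.~Sen and B.~Synak-Radtke. Local versus nonlocal information in quantum-information theory: formalism and phenomena. \emph{Phys. Rev. A} 71, 062307 (2005).
\bibitem{ishihara2026fundamental} M.~Ishihara, W.~Roga and M.~Takeoka. Fundamental limits of multipartite entanglement and common key distribution in quantum networks. arXiv:2611.38674.
\bibitem{lami2024solution} L.~Lami. A solution of the generalised quantum Stein's lemma. arXiv:2408.06410.
\bibitem{linden2005reversibility} N.~Linden, S.~Popescu, B.~Schumacher and M.~Westmoreland. Reversibility of local transformations of multiparticle entanglement. \emph{Quantum Inf. Process.} 4, 241 (2005).
\bibitem{penington2023fun} G.~Penington, M.~Walter and F.~Witteveen. Fun with replicas: tripartitions in tensor networks and gravity. arXiv:2211.16045.
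\bibitem{piani2009relative} M.~Piani. Relative entropy of entanglement and restricted measurements. \emph{Phys. Rev. Lett.} 103, 160504 (2009).
\bibitem{pisier1981remarques} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique (1980--1981).
\bibitem{plenio2001bounds} M.~B.~Plenio and V.~Vedral. Bounds on relative entropy of entanglement for multi-party systems. \emph{J. Phys. A} 34, 6997 (2001).
\bibitem{streltsov2020rates} A.~Streltsov, C.~Meignant and J.~Eisert. Rates of multipartite entanglement transformations. \emph{Phys. Rev. Lett.} 125, 080502 (2020).
\bibitem{vedral1998entanglement} V.~Vedral and M.~B.~Plenio. Entanglement measures and purification procedures. \emph{Phys. Rev. A} 57, 1619 (1998).
\bibitem{verdu1990channel} S.~Verd\'u. On channel capacity per unit cost. \emph{IEEE Trans. Inf. Theory} 36, 1019 (1990).
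\bibitem{vrana2022asymptotic} P.~Vrana. Asymptotic continuity of additive entanglement measures. \emph{IEEE Trans. Inf. Theory} 68 (2022). Numbering as in arXiv:2107.08537.
\bibitem{winter2016tight} A.~Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. \emph{Commun. Math. Phys.} 347, 291 (2016).
\bibitem{yang2009entanglement} D.~Yang and J.~Eisert. Entanglement combing. \emph{Phys. Rev. Lett.} 103, 220501 (2009).
\bibitem{zhu2010additivity} H.~Zhu, L.~Chen and M.~Hayashi. Additivity and non-additivity of multipartite entanglement measures. \emph{New J. Phys.} 12, 083002 (2010).
\bibitem{mregs1} \emph{No finite reversible entanglement-generating set for three-qubit pure states}. arXiv:2612.22293.
\bibitem{mregs2} \emph{Pure three-qubit entanglement already needs infinitely many currencies}. arXiv:2612.23769.
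\bibitem{broadcast} \emph{Relative entropy of entanglement as a broadcast cost}. arXiv:2612.46843.
\end{thebibliography}

\end{document}
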